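# A Short Proof of the Shrinkage Theorem for Variational Bayesian Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakajima and Sugiyama (2011) proved that *variational Bayesian matrix factorization* (VBMF) of a fully observed matrix keeps the singular vectors and shrinks the singular values, by an amount controlled by a *positive-part James-Stein* (PJS) term and a *trace-norm* term. Their proof and its later refinements classify the stationary points of the free energy. In this paper, we give a direct proof. Sorting one scalar per column bounds the free energy from below by a separable function. Completing a square minimizes this function, and an explicit Gaussian distribution attains the bound. The argument treats pruned and retained components together, allows heterogeneous priors and repeated singular values, and yields the known closed form of the estimator. The original bounds then follow in a few lines. We also give short proofs of the corresponding results for matrix-wise independent posteriors and for empirical Bayes.

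**Keywords:** matrix factorization, variational Bayes, positive-part James-Stein shrinkage, rearrangement, global optimality

## 1. Introduction

*Matrix factorization* (MF) approximates an observed matrix by a product of two thin matrices, and underlies methods such as principal component analysis and reduced rank regression. Since its Bayes posterior is hard to compute, the *variational Bayesian* (VB) approximation is often used (Lim and Teh, 2007; Raiko et al., 2007). This leads to a non-convex problem, whose global solution can nevertheless be described when all entries are observed.

### 1.1 Analyses of VBMF

The main theorem of Nakajima and Sugiyama (2011, Theorem 2) states that the VBMF estimator is a re-weighted *singular value decomposition* (SVD) of the observation, and bounds each weight from both sides. As the priors become flat, both bounds converge to the PJS estimator. The proof, which also gives their Theorems 3 and 4, uses twelve lemmas.

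Nakajima et al. (2013) determined the weights exactly through a quartic equation, and showed that the assumption of column-wise independence can be dropped. Nakajima et al. (2015) replaced the quartic by a quadratic; see also Nakajima et al. (2019, Chapter 6). Theirs is the simplest earlier derivation known to us. These proofs share the following plan:

1. Show that a minimizer exists and is a stationary point.
2. Show that it can be aligned with the singular vectors, so that the problem splits.
3. Solve the stationarity equations separately for *null* and *positive* solutions.
4. Determine when a positive solution exists, and which of the two kinds is optimal.

### 1.2 Weighted Trace Norms

Nakajima and Sugiyama (2011) observed that, once the posterior variances are fixed, the posterior means solve a least-squares problem with column-wise penalties. We start from the same observation. Such penalties amount to a *weighted trace norm* (Nakajima and Sugiyama, 2011, Lemma 7; Iglesias et al., 2020), which leads to weighted soft-thresholding (Gaïffas and Lecué, 2011; Chen et al., 2013). Our Lemma 5 is a form of this known fact, and we include its proof.

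Wang and Ziyin (2022) solved the linear variational autoencoder by treating the means first and the variances second. Dang et al. (2023) pointed out that the variances must be sorted in that calculation. Their model has a posterior variance on one side of the product only, whereas VBMF couples two such variances.

### 1.3 Our Contribution

We replace the four steps above by one lower bound that is attained. The key is to bound the entropy of each pair of columns by an affine function of the logarithm of its soft threshold. The envelope of these affine functions is concave, which matches priors to singular values. A suitable slope then turns the bound into three elementary terms with a common minimizer. No existence argument, Hessian, or comparison between candidate solutions is needed.

The estimator itself is known, and our contribution is the proof. Its only external ingredients are the textbook inequalities stated in Appendix A. No result about VBMF or weighted trace norms is assumed.

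### 1.4 Organization

Section 2 sets up the problem and Section 3 states the results. Section 4 displays the argument for a scalar observation, and Section 5 concludes. The main theorem is proved in Appendices B and C, using two lemmas proved in Appendix F. Appendices D and E concern extensions only.

## 2. Variational Bayesian Approach to Matrix Factorization

This section defines the model and the estimators.

### 2.1 Formulation

Let $H\le L\le M$. We observe $V=BA^\top+\mathcal E\in\mathbb R^{L\times M}$, where

$$A=(\boldsymbol a_1,\dots,\boldsymbol a_H)\in\mathbb R^{M\times H},\qquad B=(\boldsymbol b_1,\dots,\boldsymbol b_H)\in\mathbb R^{L\times H},$$

and $\mathcal E$ has independent $\mathcal N(0,\sigma^2)$ entries. Under the prior $\phi$, the columns are independent, with $\boldsymbol a_h\sim\mathcal N(\boldsymbol 0,c_{a_h}^2I_M)$ and $\boldsymbol b_h\sim\mathcal N(\boldsymbol 0,c_{b_h}^2I_L)$. We put $c_h=c_{a_h}c_{b_h}$ and label the columns so that $c_1\ge\dots\ge c_H>0$.

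We write $\gamma_i(X)$ for the $i$-th largest singular value of a matrix $X$, and $\gamma_h=\gamma_h(V)$. An SVD of $V$ always means an ordered one:

$$V=\sum_{h=1}^L\gamma_h\boldsymbol\omega_{b_h}\boldsymbol\omega_{a_h}^\top .$$

Sums without explicit limits run over $h=1,\dots,H$.

### 2.2 VBMF and Its Empirical Variant (EVBMF)

Let $\langle\cdot\rangle_r$ denote expectation under a trial distribution $r(A,B)$, and let KL denote the Kullback-Leibler divergence. Up to a constant, the *VB free energy* is

$$F(r)=\mathrm{KL}(r\,\|\,\phi)+\frac1{2\sigma^2}\big\langle\|V-BA^\top\|_{\rm Fro}^2\big\rangle_r .$$

VBMF minimizes $F$ over all $r$ under which the $2H$ columns are independent. A *VB estimator* is the mean $\widehat U=\langle BA^\top\rangle_r$ under a global minimizer.

*Empirical VBMF* (EVBMF) also minimizes over $c_{a_h}$ and $c_{b_h}$. Here the infimum may require $c_{a_h},c_{b_h}\to0$. We include this limit by allowing a pair of columns to be *switched off*: its prior and posterior are then the point mass at zero, with zero divergence.

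## 3. Analysis of VBMF

In this section, we state the main result and two extensions.

### 3.1 VBMF

For $\gamma>0$, let

$$\kappa_h(\gamma)=\frac{L+M}2+\sqrt{\frac{(M-L)^2}4+\frac{\gamma^2}{c_h^2}} .$$

This is the unique number $k$ such that

$$(k-L)(k-M)=\gamma^2/c_h^2,\qquad k>M. \tag{1}$$

Since $\kappa_h(\gamma)/\gamma$ is decreasing, $\gamma-\sigma^2\kappa_h(\gamma)/\gamma$ increases continuously from $-\infty$ to $\infty$. Let $\widetilde\gamma_h$ be its zero. The following closed form is due to Nakajima et al. (2015); our proof is in Appendix B.

**Theorem 1** *The free energy attains its minimum. The VB estimators are exactly the matrices*

$$\widehat U^{\rm VB}=\sum_h\widehat\gamma_h\boldsymbol\omega_{b_h}\boldsymbol\omega_{a_h}^\top,\qquad
\widehat\gamma_h=\begin{cases}\gamma_h-\sigma^2\kappa_h(\gamma_h)/\gamma_h&\text{if }\gamma_h>\widetilde\gamma_h,\\0&\text{otherwise,}\end{cases} \tag{2}$$

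*formed from the SVDs of $V$. Each arises from a Gaussian minimizer whose column means satisfy $\|\boldsymbol\mu_{a_h}\|\|\boldsymbol\mu_{b_h}\|=\widehat\gamma_h$.*

The shrinkage bounds are consequences of Equation (1) (see Appendix C).

**Corollary 2** *(i) If $\gamma_h\le\sqrt M\sigma$, then $\widehat\gamma_h=0$. Otherwise,*

$$\max\left\{0,\Big(1-\frac{M\sigma^2}{\gamma_h^2}\Big)\gamma_h-\frac{\sigma^2}{c_h}\right\}\le\widehat\gamma_h<\Big(1-\frac{M\sigma^2}{\gamma_h^2}\Big)\gamma_h. \tag{3}$$

*(ii) The weight $\widehat\gamma_h$ is positive if and only if $\gamma_h>\widetilde\gamma_h$, and*

$$\widetilde\gamma_h^2=\theta_h+\sqrt{\theta_h^2-LM\sigma^4},\qquad \theta_h=\frac{(L+M)\sigma^2}2+\frac{\sigma^4}{2c_h^2}.$$

*(iii) If $\gamma_h\ge\widetilde\gamma_h$, then*

$$\widehat\gamma_h\le\frac{\sqrt{(\gamma_h^2-L\sigma^2)(\gamma_h^2-M\sigma^2)}}{\gamma_h}-\frac{\sigma^2}{c_h}. \tag{4}$$

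Theorem 1 and part (i) contain the main theorem of Nakajima and Sugiyama (2011), whose lower bound subtracts the larger quantity $\sigma^2\sqrt{M/L}/c_h$. Parts (ii) and (iii) are their Theorems 3 and 4. They state Equation (4) for all $\gamma_h>\sqrt M\sigma$. However, its right-hand side is negative when $\sqrt M\sigma<\gamma_h<\widetilde\gamma_h$, and must there be replaced by zero.

### 3.2 Matrix-wise Independence

With one more classical inequality, the same argument recovers a result of Nakajima et al. (2013) (see Appendix D).

**Theorem 3** *Theorem 1 remains true when $F$ is minimized over all distributions of the form $r_A(A)r_B(B)$.*

### 3.3 EVBMF

The next statement contains Theorems 5 and 6 of Nakajima and Sugiyama (2011), with $5M$ in place of their $7M$ (see Appendix E). For the exact threshold, see Nakajima et al. (2015).

**Theorem 4** *An EVB estimator exists, and each one equals $\sum_h\widehat\gamma_h^{\rm EVB}\boldsymbol\omega_{b_h}\boldsymbol\omega_{a_h}^\top$ for some SVD of $V$. If $\gamma_h<(\sqrt L+\sqrt M)\sigma$, then $\widehat\gamma_h^{\rm EVB}=0$. Otherwise,*

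$$\gamma_h\widehat\gamma_h^{\rm EVB}<\min\left\{\gamma_h^2-M\sigma^2,\ \sqrt{(\gamma_h^2-L\sigma^2)(\gamma_h^2-M\sigma^2)}-\sqrt{LM}\sigma^2\right\}. \tag{5}$$

*If $\gamma_h\ge\sqrt{5M}\sigma$, then, with $N=(L+M+\sqrt{LM})^{1/2}$,*

$$\widehat\gamma_h^{\rm EVB}>\max\left\{0,\ \gamma_h-\frac{2M\sigma^2}{\gamma_h-N\sigma}\right\}. \tag{6}$$

## 4. Illustration of the Lower Bound

Take $L=M=H=1$ and $\sigma=c_{a_1}=c_{b_1}=1$. Then $\kappa_1(\gamma)=1+\gamma$ and $\widetilde\gamma_1=(1+\sqrt5)/2$. Our lower bound on $2F$ depends on two numbers: $u=|\widehat U|$, and a soft threshold $\rho$ determined by the posterior variances.

For $V=2$, the bound is, up to a constant,

$$(u+\rho-2)^2+2(2\rho-3\log\rho).$$

The second term selects $\rho=3/2$, and the first then selects $u=1/2$. For $V=1$, writing $g=\widetilde\gamma_1$, the bound is

$$(u+\rho-g)^2+2(g-1)u+2(g\rho-g^2\log\rho).$$

All three terms are smallest at $(u,\rho)=(0,g)$, so the component is pruned.

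In general, the coefficient of $-2\log\rho$ is the slope $k$ used to bound the entropy, and a retained singular value is reduced by $k\sigma^2/\gamma_h$. The entropy of an $M$-dimensional factor admits such a bound only with slope at least $M$. This is why the PJS shrinkage $M\sigma^2/\gamma_h$ survives under flat priors.

## 5. Conclusion

We derived the global VBMF solution, and with it the PJS and trace-norm bounds, by sorting the soft thresholds and completing a square. Full observation is used twice: it makes the expected loss depend on the column covariances only through their traces, and it allows von Neumann's inequality to be applied. Matrices with missing entries would require substitutes for both steps.

## Appendix A. Classical Inequalities

**Singular values.** We use the following facts about real matrices of equal size.

- *Von Neumann's inequality.* We have $\mathrm{tr}(X^\top Y)\le\sum_i\gamma_i(X)\gamma_i(Y)$. Equality holds if and only if $X$ and $Y$ have ordered SVDs with the same singular vectors (see Lewis and Sendov, 2005).
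- *Weyl's inequality.* If $X-Y$ has rank less than $j$, then $\gamma_{i+j-1}(X)\le\gamma_i(Y)$ (Bhatia, 1997, Chapter III).
- The *trace norm* $\|X\|_{\rm tr}=\sum_i\gamma_i(X)$ satisfies the triangle inequality.

**Gaussian maximum entropy.** Let $q$ be a distribution on $\mathbb R^d$ with finite divergence from $p=\mathcal N(\boldsymbol0,c^2I_d)$. Then $q$ has a density. It also has finite second moments, by the inequality $\langle f\rangle_q\le\mathrm{KL}(q\|p)+\log\langle e^f\rangle_p$ with $f(\boldsymbol z)=\|\boldsymbol z\|^2/(4c^2)$. If $\boldsymbol\mu$ is its mean and $v=\langle\|\boldsymbol z-\boldsymbol\mu\|^2\rangle_q>0$ its *total variance*, then

$$2\,\mathrm{KL}(q\,\|\,p)\ge\frac{\|\boldsymbol\mu\|^2+v}{c^2}-d+d\log\frac{dc^2}{v}. \tag{7}$$

Indeed, the difference between the two sides is $2\,\mathrm{KL}(q\,\|\,\mathcal N(\boldsymbol\mu,\frac vdI_d))$. In particular, equality holds for isotropic Gaussians.

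## Appendix B. Proof of Theorem 1

Dividing $V$, $A$, and each $c_{a_h}$ by $\sigma$, we may assume $\sigma=1$. We do so in all remaining appendices.

### B.1 Rewriting the Free Energy

Let $F(r)<\infty$. Denote the column means by $\boldsymbol\mu_{a_h},\boldsymbol\mu_{b_h}$ and the total variances by $v_{a_h},v_{b_h}$. By independence, $\widehat U=\sum_h\boldsymbol\mu_{b_h}\boldsymbol\mu_{a_h}^\top$ and

$$\big\langle\|V-BA^\top\|_{\rm Fro}^2\big\rangle_r=\|V-\widehat U\|_{\rm Fro}^2+\sum_h\big(v_{b_h}\|\boldsymbol\mu_{a_h}\|^2+v_{a_h}\|\boldsymbol\mu_{b_h}\|^2+v_{a_h}v_{b_h}\big). \tag{8}$$

Put

$$x_h=1+c_{b_h}^2v_{a_h},\qquad y_h=1+c_{a_h}^2v_{b_h},\qquad w_h=\sqrt{x_hy_h}/c_h,$$

$$S(x,y)=M\log(x-1)+L\log(y-1).$$

Adding Equation (7) for every column to Equation (8) gives $2F(r)\ge J(r)+C$, where $C$ does not depend on $r$ and

$$J(r)=\|V-\widehat U\|_{\rm Fro}^2+\sum_h\left(\frac{y_h\|\boldsymbol\mu_{a_h}\|^2}{c_{a_h}^2}+\frac{x_h\|\boldsymbol\mu_{b_h}\|^2}{c_{b_h}^2}+w_h^2-S(x_h,y_h)\right). \tag{9}$$

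Equality holds when all columns are isotropic Gaussians.

### B.2 Sorting

Let $u_h=\gamma_h(\widehat U)$, and let $\rho_1\le\dots\le\rho_H$ be the numbers $w_h$ in sorted order. By the arithmetic-geometric mean inequality, the two fractions in Equation (9) add up to at least $2w_h\|\boldsymbol\mu_{a_h}\|\|\boldsymbol\mu_{b_h}\|$. The following lemma, proved in Appendix F.1, bounds their total.

**Lemma 5** $\ \sum_hw_h\|\boldsymbol\mu_{a_h}\|\|\boldsymbol\mu_{b_h}\|\ge\sum_h\rho_hu_h$.

Next, fix $k>M$. On $x>1$, the derivative of $M\log(x-1)-k\log x$ has the sign of $k-(k-M)x$, and likewise with $L$ in place of $M$. Hence there is a constant $K(k)$ such that, for all $x,y>1$,

$$S(x,y)\le k\log(xy)+K(k),\quad\text{with equality at }(x,y)=\Big(\frac k{k-M},\frac k{k-L}\Big). \tag{10}$$

Here $x_hy_h=(c_hw_h)^2$. The next lemma, proved in Appendix F.2, lets us replace $w_h$ by $\rho_h$.

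**Lemma 6** *For any $k_1,\dots,k_H>M$, we have $\ \sum_hS(x_h,y_h)\le\sum_h\big(2k_h\log(c_h\rho_h)+K(k_h)\big)$.*

Finally, since $\widehat U$ has rank at most $H$, von Neumann's inequality gives

$$\|V-\widehat U\|_{\rm Fro}^2\ge\|V\|_{\rm Fro}^2+\sum_h(u_h^2-2\gamma_hu_h). \tag{11}$$

Inserting the two lemmas and Equation (11) into Equation (9), and using $\sum_hw_h^2=\sum_h\rho_h^2$, we obtain

$$J(r)\ge\|V\|_{\rm Fro}^2+\sum_hf_h(u_h,\rho_h), \tag{12}$$

where

$$f_h(u,\rho)=(u+\rho)^2-2\gamma_hu-2k_h\log(c_h\rho)-K(k_h).$$

### B.3 Completing the Square

Choose $g_h=\max\{\gamma_h,\widetilde\gamma_h\}$ and $k_h=\kappa_h(g_h)$. By the definitions of $\widetilde\gamma_h$ and $\widehat\gamma_h$,

$$\widehat\gamma_h=g_h-k_h/g_h\ge0,\qquad g_h-\gamma_h\ge0,\qquad(g_h-\gamma_h)\widehat\gamma_h=0 .$$

Now write

$$f_h(u,\rho)=(u+\rho-g_h)^2+2(g_h-\gamma_h)u+2(g_h\rho-k_h\log\rho)+\text{Const.}$$

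On $u\ge0$, $\rho>0$, each of the three terms is minimized at $(u,\rho)=(\widehat\gamma_h,k_h/g_h)$. The third and first terms show that $f_h$ has no other minimizer. Therefore,

$$J(r)\ge J^*:=\|V\|_{\rm Fro}^2+\sum_hf_h(\widehat\gamma_h,k_h/g_h).$$

Equality forces $u_h=\widehat\gamma_h$ for all $h$, together with equality in Equation (11). Thus it forces $\widehat U$ to have the form (2).

### B.4 Attaining the Bound

Take any SVD of $V$, and let the columns be independent with

$$\boldsymbol a_h\sim\mathcal N\big(\sqrt{g_h\widehat\gamma_hs_h}\,\boldsymbol\omega_{a_h},\,s_hI_M\big),\qquad s_h=\frac1{c_{b_h}^2(k_h-M)},$$

$$\boldsymbol b_h\sim\mathcal N\big(\sqrt{g_h\widehat\gamma_ht_h}\,\boldsymbol\omega_{b_h},\,t_hI_L\big),\qquad t_h=\frac1{c_{a_h}^2(k_h-L)}.$$

Equation (1) gives $s_ht_h=g_h^{-2}$. Hence $\|\boldsymbol\mu_{a_h}\|\|\boldsymbol\mu_{b_h}\|=\widehat\gamma_h$, the mean $\widehat U$ is the matrix (2), and

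$$\|V-\widehat U\|_{\rm Fro}^2=\|V\|_{\rm Fro}^2+\sum_h(\widehat\gamma_h^2-2\gamma_h\widehat\gamma_h).$$

Moreover, $(x_h,y_h)=(k_hc_{b_h}^2s_h,\,k_hc_{a_h}^2t_h)$ is the equality point in Equation (10) for $k=k_h$. It follows that $w_h=k_h/g_h$, and that each fraction in Equation (9) equals $w_h\widehat\gamma_h$. Substitution gives $J(r)=J^*$.

The columns are isotropic Gaussians, so $2F(r)=J^*+C$, and this $r$ is a global minimizer. Every global minimizer must therefore satisfy $J=J^*$, and its mean has the form (2) by Appendix B.3. ■

## Appendix C. Proof of Corollary 2

We drop the index $h$. The case $\gamma=0$ is immediate, so let $\gamma>0$ and $k=\kappa(\gamma)$. Then $\widehat\gamma=\max\{0,\gamma-k/\gamma\}$.

(i) Equation (1) and $L\le M$ give $M<k\le M+\gamma/c$. Both claims follow.

(ii) The first claim is the definition of $\widetilde\gamma$. By Equation (1), the number $z=\widetilde\gamma^2=\kappa(\widetilde\gamma)>M$ solves $(z-L)(z-M)=z/c^2$. The two roots have product $LM\le M^2$, so $z$ is the larger one.

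(iii) Put $\tau=\gamma\widehat\gamma=\gamma^2-k\ge0$. The Cauchy-Schwarz inequality and Equation (1) give

$$\sqrt{(\gamma^2-L)(\gamma^2-M)}=\sqrt{(\tau+k-L)(\tau+k-M)}\ge\tau+\gamma/c .$$

Dividing by $\gamma$ yields Equation (4). ■

## Appendix D. Proof of Theorem 3

It suffices to re-derive Equation (12), with Equation (11) as one of its steps. Appendices B.3 and B.4 then apply unchanged.

We use the *Gel'fand-Naimark theorem* (Bhatia, 1997, Section III.4): for invertible $H\times H$ matrices $X,Y$, the vector $(\log\gamma_h(XY)-\log\gamma_h(Y))_h$ is majorized by $(\log\gamma_h(X))_h$. By transposition, the same holds with $YX$ in place of $XY$.

Let $F(r)<\infty$, and let $\bar A,\bar B$ be the means. Put $\Phi_A=\langle(A-\bar A)^\top(A-\bar A)\rangle_r$ and $C_A=\mathrm{diag}(c_{a_h}^2)$, and define $\Phi_B,C_B$ likewise. Set

$$P=\Phi_A+C_B^{-1},\qquad Q=\Phi_B+C_A^{-1},\qquad X=P^{1/2}C_B^{1/2},\qquad Y=C_A^{1/2}Q^{1/2},$$

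and let $x_h=\gamma_h(X)^2>1$ and $y_h=\gamma_h(Y)^2>1$.

As in Equation (7), compare $r_A$ with the Gaussian that has mean $\bar A$ and independent rows of covariance $\Phi_A/M$, and treat $r_B$ similarly. This gives $2F\ge J+C$ with the same constant $C$, where now

$$J=\|V-\widehat U\|_{\rm Fro}^2+\mathrm{tr}(\bar AQ\bar A^\top)+\mathrm{tr}(\bar BP\bar B^\top)+\mathrm{tr}(PQ)-\sum_hS(x_h,y_h).$$

Write $P^{1/2}Q^{1/2}=O_1RO_2^\top$, with $O_1,O_2$ orthogonal, $R=\mathrm{diag}(\rho_h)$, and $0<\rho_1\le\dots\le\rho_H$. Then $\mathrm{tr}(PQ)=\sum_h\rho_h^2$. The matrices $A'=\bar AQ^{1/2}O_2R^{-1/2}$ and $B'=\bar BP^{1/2}O_1R^{-1/2}$ satisfy $B'A'^\top=\widehat U$. Lemma 5, whose proof applies to any factorization of $\widehat U$, gives

$$\mathrm{tr}(\bar AQ\bar A^\top)+\mathrm{tr}(\bar BP\bar B^\top)=\sum_h\rho_h\big(\|\boldsymbol a'_h\|^2+\|\boldsymbol b'_h\|^2\big)\ge2\sum_h\rho_hu_h .$$

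Since $P^{1/2}Q^{1/2}=X\,\mathrm{diag}(c_h^{-1})\,Y$, two applications of the Gel'fand-Naimark theorem show that $(\log(c_h\rho_h))_h$ is majorized by $(\log\sqrt{x_hy_h})_h$. For the concave function $\psi$ of Appendix F.2, we therefore have

$$\sum_hS(x_h,y_h)\le\sum_h\psi\big(\log\sqrt{x_hy_h}\big)\le\sum_h\psi\big(\log(c_h\rho_h)\big).$$

This implies the conclusion of Lemma 6. Combining these bounds with Equation (11) gives Equation (12). ■

## Appendix E. Proof of Theorem 4

Call $r$ *aligned* if, for some SVD of $V$, each pair of columns is either switched off or distributed as

$$\mathcal N(m_a\boldsymbol\omega_{a_h},sI_M)\times\mathcal N(m_b\boldsymbol\omega_{b_h},tI_L),$$

where $m_a,m_b\ge0$ and $s,t>0$ depend on $h$. Given any hyperparameters, relabel the columns so that $c_h$ is non-increasing, and apply Appendix B to those not switched off. Any $r$ can then be replaced by an aligned one without increasing $F$, and without changing $\widehat U$ if $r$ is optimal. It thus suffices to consider aligned distributions with arbitrary hyperparameters.

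By Equations (7) and (8), $2F-\|V\|_{\rm Fro}^2$ is then a sum of $H$ terms in separate variables. Fix one term, drop $h$, and put

$$\alpha=m_a^2+Ms,\qquad\beta=m_b^2+Lt,\qquad\xi=m_a^2/\alpha,\qquad\eta=m_b^2/\beta .$$

The best hyperparameters are $c_a^2=\alpha/M$ and $c_b^2=\beta/L$. With these, the term equals $(\sqrt{\alpha\beta}-\gamma\sqrt{\xi\eta})^2+D(\xi,\eta)$, where

$$D(\xi,\eta)=-M\log(1-\xi)-L\log(1-\eta)-\gamma^2\xi\eta .$$

A switched-off pair contributes $0=D(0,0)$.

The function $D$ attains its minimum on $[0,1)^2$, because it diverges as $\xi$ or $\eta$ tends to one. A minimizer other than the origin has $D\le0$, hence $\gamma^2\xi\eta>0$, so the square can be made zero. Thus the term attains its minimum, and every optimal weight has the form $\widehat\gamma^{\rm EVB}=\gamma\xi\eta$ for a minimizer $(\xi,\eta)$ of $D$. Put $\tau=\gamma\widehat\gamma^{\rm EVB}=\gamma^2\xi\eta$.

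If $\tau>0$, setting the gradient of $D$ to zero gives $\xi=\tau/(\tau+M)$ and $\eta=\tau/(\tau+L)$. Consequently,

$$\gamma^2=\tau+L+M+LM/\tau\ge(\sqrt L+\sqrt M)^2, \tag{13}$$

which proves the vanishing condition.

If $\gamma\ge\sqrt L+\sqrt M$, then $\gamma^2>\tau+L+M$, whether or not $\tau=0$. Hence $\tau<\gamma^2-M$, and

$$\sqrt{(\gamma^2-L)(\gamma^2-M)}>\sqrt{(\tau+M)(\tau+L)}\ge\tau+\sqrt{LM}.$$

This proves Equation (5).

Finally, let $\gamma^2\ge5M$. Then $D(0.7,0.7)\le M(2\log\frac{10}3-2.45)<0$, so $\tau>0$. From $D\le0$ and $-\log(1-\xi)\ge\xi$ we get $\tau\ge M\xi+L\eta$, which simplifies to $\tau^2\ge LM$. Equation (13) now gives $\tau\ge\gamma^2-N^2>0$, and then

$$\gamma^2-\tau\le2M+\frac{LM}{\gamma^2-N^2}<2M+\frac{2MN}{\gamma-N}=\frac{2M\gamma}{\gamma-N}.$$

Dividing by $\gamma$ proves Equation (6). ■

## Appendix F. Proof of Lemmas

### F.1 Proof of Lemma 5

Relabel the summands of $\widehat U$ so that $w_h=\rho_h$. The matrix $W_j=\sum_{h\ge j}\boldsymbol\mu_{b_h}\boldsymbol\mu_{a_h}^\top$ differs from $\widehat U$ by a matrix of rank less than $j$. Weyl's inequality and the triangle inequality give

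$$\sum_{h\ge j}u_h\le\|W_j\|_{\rm tr}\le\sum_{h\ge j}\|\boldsymbol\mu_{a_h}\|\|\boldsymbol\mu_{b_h}\|.$$

Multiply by $\rho_j-\rho_{j-1}\ge0$, where $\rho_0=0$, and sum over $j=1,\dots,H$. ■

### F.2 Proof of Lemma 6

For $z>0$, let $\psi(z)=\inf_{k>M}\{2kz+K(k)\}$. Equation (10) gives $S(x,y)\le\psi(\log\sqrt{xy})$, so $\psi$ is finite and

$$\sum_hS(x_h,y_h)\le\sum_h\psi\big(\log(c_hw_h)\big).$$

As an infimum of affine functions, $\psi$ is concave.

Suppose that $i<j$ and $w_i>w_j$. Since $c_i\ge c_j$, the numbers $\log(c_iw_j)$ and $\log(c_jw_i)$ lie in the interval $[\log(c_jw_j),\log(c_iw_i)]$, and their sum equals that of its endpoints. Exchanging $w_i$ and $w_j$ therefore keeps the arguments of $\psi$ positive and does not decrease the right-hand side. Finitely many exchanges turn $(w_h)$ into $(\rho_h)$. It remains to use $\psi(z)\le2k_hz+K(k_h)$ in the $h$-th term. ■
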